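# Approximation Results and a Tight First-Moment Bound for the Minimum Labeling Spanning k-Forest Problem with Random Labels

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Estudamos o problema da k-floresta geradora minimamente rotulada quando o grafo é arbitrário e cada aresta recebe, de forma independente e uniforme, um entre $q$ rótulos. Provamos que a heurística gulosa MVCA tem razão de aproximação esperada limitada por uma constante absoluta. Seja $\tau$ o menor $t$ para o qual o número esperado de conjuntos viáveis de $t$ rótulos é pelo menos 1. Para $\tau=o(q)$ e $\varepsilon>0$ fixo, damos um algoritmo aleatorizado polinomial com razão $2+\varepsilon$ com alta probabilidade. No mesmo regime, para qualquer propriedade crescente, o ótimo fica entre $\tau-1$ e $(2+\varepsilon)\tau+2$ com alta probabilidade, e este fator 2 é justo.

**PALAVRAS CHAVE.** Florestas Geradoras, Rótulos Aleatórios, Algoritmos Aproximativos.

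**ABSTRACT**

We study the minimum labeling spanning k-forest problem when the graph is arbitrary and each edge receives one of $q$ labels independently and uniformly. We prove that the expected approximation ratio of the greedy heuristic MVCA is bounded by an absolute constant. Let $\tau$ be the least $t$ for which the expected number of feasible sets of $t$ labels is at least 1. For $\tau=o(q)$ and fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm with ratio $2+\varepsilon$ with high probability. In the same regime, for any increasing property, the optimum lies between $\tau-1$ and $(2+\varepsilon)\tau+2$ with high probability, and this factor 2 is tight.

**KEYWORDS.** Spanning Forests. Random Labels. Approximation Algorithms.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and at most $k$ components, where $k<n$ and parallel edges are allowed. Let $\ell:E\to L=\{1,\dots,q\}$ be a labeling, and write $E_S$ for the set of edges with label in $S\subseteq L$. The minimum labeling spanning $k$-forest problem (MLSkFP) asks for a smallest $S$ such that $(V,E_S)$ has at most $k$ components. Its optimal value is denoted by OPT.

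In [Corrêa and Campêlo, 2025], the greedy heuristic MVCA was shown to have a tight logarithmic worst-case factor for this problem. However, on instances with uniformly distributed labels, the observed ratio never exceeded 1.5. This raises the question of whether random labels alone remove the logarithm, whatever the graph.

Throughout this work, $G$ and $k$ are arbitrary, and the labels $\ell(e)$ are then drawn independently and uniformly from $L$. Let $\tau$ be the least $t$ for which the expected number of feasible sets of $t$ labels is at least 1. The following results are proven.

1. MVCA has constant expected ratio, uniformly over all $G$, $k$ and $q$ (Theorem 4.1). On simple graphs with edge connectivity $\Omega(n)$ and $q=\Theta(n)$, its additive error is $O(\log\log n)$ with high probability (Corollary 4.4).
2. If $\tau=o(q)$, a randomized polynomial-time algorithm has ratio $2+\varepsilon$ with high probability, for any fixed $\varepsilon>0$ (Theorem 5.1).
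3. If $\tau=o(q)$, then $\tau-1\le \mathrm{OPT}\le(2+\varepsilon)\tau+2$ with high probability. This remains true when having at most $k$ components is replaced by any increasing property (Theorem 6.1). The factor 2 is tight already for the MLSkFP (Theorem 6.3).

The condition $\tau=o(q)$ amounts to saying that an optimal solution typically uses a vanishing fraction of the labels.

## 2. Related Work

The case $k=1$ goes back to [Chang and Leu, 1997]. By [Krumke and Wirth, 1998], a constant worst-case factor for it would imply P = NP. The worst case of MVCA is known exactly.

**Theorem 2.1** (Xiong et al. [2005] for $k=1$; Corrêa and Campêlo [2025])**.** *If every label appears on at most $b$ edges, the worst-case ratio of MVCA is $H_b=1+1/2+\dots+1/b$.*

The closest average-case results concern random set cover [Telelis and Zissimopoulos, 2005; Arpino et al., 2023]. The latter work proves a constant ratio for the greedy algorithm, within a range of parameters, when all incidences are independent and equally likely. This corresponds roughly to a path whose edges are replaced by bundles of equal size. Here no symmetry is assumed.

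Theorem 6.1 is in the spirit of the Kahn–Kalai theorem [Park and Pham, 2024], since it compares a first-moment bound with the truth for every increasing property. The two statements concern different quantities.

Several known ideas are used:

- Lemma 3.2 is a form of the two-point inequality of [Talagrand, 1995], and Lemma 3.3 uses the coupling of [McDiarmid, 1980].
- The decomposition in Section 5 is the one behind network strength [Cunningham, 1985].
- Steering a Doob martingale towards a rare event appears, for instance, in [Etesami et al., 2020].
- The second-moment step in Section 6 resembles the mutual covering lemma of [El Gamal and van der Meulen, 1981].
- The next-fit and first-fit pairing arguments are standard in bin packing.

Section 5 also needs the following result on the random cluster model.

**Theorem 2.2** (Anari et al. [2019])**.** *For a matroid given by an independence oracle, $x>0$ and $0<\zeta\le1$, the sum $\sum_A x^{|A|}\zeta^{-\operatorname{rank}(A)}$ over all subsets $A$ has a fully polynomial randomized approximation scheme.*

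## 3. Probabilistic Model

Let $\mathcal F$ be an increasing family of subsets of a finite set $E$, with $E\in\mathcal F$ and $\emptyset\notin\mathcal F$, and let $\mathrm{OPT}=\min\{|S|:E_S\in\mathcal F\}$. Let $\delta(A)$ be the least number of elements that must be added to $A$ to obtain a member of $\mathcal F$.

The random set $R_p$ contains each element independently with probability $p$, and $\mu(p)=\Pr[R_p\in\mathcal F]$. For fixed $S$, the set $E_S$ is distributed as $R_{|S|/q}$.

**Definition 3.1.** *Let $\Gamma(t)=\binom qt\mu(t/q)$. The first-moment threshold is $\tau=\min\{t:\Gamma(t)\ge1\}$. Further, let*
$$\rho=\tau/q,\qquad \lambda=\ln(e/\rho),\qquad h=\tau\lambda .$$

Since $\binom q\tau\le e^h$, we have $\mu(\rho)\ge e^{-h}$. Also $e^{-h}\le1/q$. For an integer $c\geq 1$ with $c\tau\le q$, there are at most $e^{ch}$ label sets of size at most $c\tau$.

The notation $o(\cdot)$ and the expression "with high probability" (w.h.p.) refer to any sequence of instances with $\tau/q\to0$, that is, $\lambda\to\infty$. The parameter $\varepsilon$ stays fixed.

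**Lemma 3.1.** *(a) If $\tau=o(q)$, then $\mathrm{OPT}\ge\tau-1$ w.h.p. (b) For every instance, $\mathrm{OPT}\ge\tau/8$ with probability $1-O(1/q)$.*

*Proof.* We have $\Pr[\mathrm{OPT}\le t]\le\Gamma(t)$ and $\Gamma(t-1)\le\Gamma(t)\,t/(q-t+1)$. As $\Gamma(\tau-1)<1$, part (a) follows.

For (b), let $t=\min\{\tau-1,\lfloor q/4\rfloor\}$, so that $\lfloor t/2\rfloor+1\ge\tau/8$. The case $t=0$ is trivial. Otherwise $\Gamma(\lfloor t/2\rfloor)\le(4t/(3q))^{\lceil t/2\rceil}=O(1/q)$. ∎

**Lemma 3.2.** *For any nonempty increasing family, if $\alpha\ge1$ and $0\le\alpha y\le x\le1$, then $\mu(y)\,\mathbb E[\alpha^{\delta(R_x)}]\le1$.*

*Proof.* Use induction on $|E|$, the empty case being trivial. Fix an element $e$. Let $u\le v$ be the probabilities of $R_y\in\mathcal F$ when $e$ is forced to be absent and present, respectively. We may assume $v>0$. Put $z=\max\{u/v,1/\alpha\}$.

If $e\notin R_x$, one may complete $R_x$ either with or without $e$. The induction hypothesis therefore gives $\mathbb E[\alpha^{\delta(R_x)}]\le(x+(1-x)/z)/v$. The product in the statement is thus at most
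$$(x+(1-x)/z)\,(y+(1-y)z).$$
This expression is convex in $z\in[1/\alpha,1]$. It equals 1 at $z=1$, and at $z=1/\alpha$ it is at most $(1-(\alpha-1)y)(1+(\alpha-1)y)\le1$. ∎

In the *independent labeling*, each element receives each label independently with probability $1/q$, so it may have several labels or none. Then $E_S$ is the set of elements with some label in $S$.

**Lemma 3.3.** *For each $S\subseteq L$, let $\mathcal F_S$ be an increasing family, possibly empty. The event that $E_S\in\mathcal F_S$ for some $S$ is at least as likely in the uniform labeling as in the independent labeling.*

*Proof.* Switch from one model to the other one element at a time. Fix the labels of all elements except $e$. Either the event holds regardless of $e$, or there is $U\subseteq L$ such that it holds exactly when $e$ has a label in $U$. The claim follows from $1-(1-1/q)^{|U|}\le|U|/q$. ∎

The next lemma holds for all small label sets simultaneously, so it applies to sets chosen adaptively by an algorithm.

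**Lemma 3.4.** *Fix a positive integer $c$. For every $A\subseteq E$ and integer $0\le i\le c\tau$, let $\mathcal H(A,i)$ be an increasing family with*
$$\Pr[A\cup R_{1/q}\in\mathcal H(A,i)]\ge\lambda^2e^{-\lambda}.$$
*If $\lambda$ is large enough in terms of $c$, then with probability at least $1-1/q$, for every $i$ and every $S$ with $|S|\le c\tau$ there is a label $l$ with $E_{S\cup\{l\}}\in\mathcal H(E_S,i)$.*

*Proof.* Fix $S$ and $i$, and condition on $E_S$. The other elements are uniformly labeled with the $q-|S|\ge q/2$ remaining labels. By Lemma 3.3, the probability that no label works is at most
$$\exp(-\lambda^2e^{-\lambda}q/2)=\exp(-\lambda h/(2e)).$$
A union bound over the at most $e^{2ch}$ pairs $(S,i)$ finishes the proof. ∎

## 4. Greedy Algorithm

MVCA starts with $S=\emptyset$ and repeatedly adds a label that minimizes the number of components, until at most $k$ remain. Ties may be broken in any way. Let ALG be the number of labels it selects.

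**Theorem 4.1.** *There is an absolute constant $C$ with the following properties, for uniformly random labels.*

*(a) For all $G$, $k$ and $q$, $\mathrm{ALG}\le C\cdot\mathrm{OPT}$ with probability $1-O(1/q)$. In particular, $\mathbb E[\mathrm{ALG}/\mathrm{OPT}]=O(1)$.*

*(b) If $G$ is $\kappa$-edge-connected with $\kappa\ge1$, $z=\lceil q/\kappa\rceil$ and $\tau=o(q)$, then w.h.p.*
$$\mathrm{ALG}\le\mathrm{OPT}+Cz\ln(2+\mathrm{OPT}/z).$$

The feasible edge sets of the MLSkFP are the spanning sets of the graphic matroid truncated to rank $n-k$. Two lemmas are needed, and they are stated for any matroid $N$ on a subset of $E$. The parameters $\rho,\lambda,h$ remain those of the original instance.

Let $\delta_N(A)$ be the rank of $N$ minus the rank of $A$, ignoring elements outside $N$. For $1\le j\le\operatorname{rank}N$, let $m_j$ be the least size of a set $X$ with $\delta_N(E\setminus X)\ge j$. This sequence is nondecreasing. Define
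$$\sigma_j=\ln(1+q\lambda/m_j),\qquad s_N(u)=\sigma_1+\dots+\sigma_u .$$

**Lemma 4.2.** *If $\delta_N(A)=u$, $0\le g\le u$ and $x=s_N(u)-s_N(u-g)$, then*
$$\Pr[\delta_N(A\cup R_{1/q})\le u-g]\ge e^{-x}-e^{-\lambda}.$$

*Proof.* Add the elements to $A$ at independent exponential times of rate 1. Those added by time $1/q$ form a random set of density at most $1/q$.

While $\delta_N=j$, at least $m_j$ elements lie outside the current span. Given the past, the time until the next decrease is therefore exponential with rate at least $m_j$. If $T$ is the time needed for $g$ decreases, then
$$e^{-x}=\prod_{j=u-g+1}^{u}\frac{m_j}{m_j+q\lambda}\le\mathbb E[e^{-q\lambda T}]\le\Pr[T\le1/q]+e^{-\lambda}.\qquad∎$$

For $B>0$, let $g_B(u)$ be the largest $g\le u$ with $s_N(u)-s_N(u-g)\le B$. A step taken from $\delta_N=u>0$ is *$B$-good* if it lowers $\delta_N$ by at least $\max\{1,g_B(u)\}$. Two consecutive $B$-good steps lower $s_N(\delta_N)$ by more than $B$. Hence the length of a sequence of $B$-good steps starting from $u$ is at most
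$$1+2s_N(u)/B.\tag{1}$$

**Lemma 4.3.** *Suppose that $R_\rho$ spans $N$ with probability at least $e^{-h'}$. For $0<\eta\le1$ and $u\le\operatorname{rank}N$,*
$$s_N(u)\le(1+\eta)h'+4u+3\sqrt{uh/\eta}.$$

*Proof.* Split $\{1,\dots,u\}$ into blocks $I_i$, according to $(1+\eta)^i\le j<(1+\eta)^{i+1}$, and discard empty blocks. Let $j_i=\min I_i$, and let $X_i$ attain $m_{j_i}$. Put
$$c_i=\eta(1+\eta)^i,\qquad a_i=\ln\Big(1+\frac{c_i}{\rho|X_i|}\Big).$$
Give each element $e$ the weight $w(e)=\max\{a_i:e\in X_i\}$, or 0 if it lies in no $X_i$. Then
$$\mathbb E[\exp w(R_\rho)]\le\exp\Big(\sum_i c_i\Big)\le \exp(2u).$$

A spanning set $R$ satisfies $|R\cap X_i|\ge j_i\ge\sum_{i'\le i}|I_{i'}|/(1+\eta)$. In increasing order of $i$, we can therefore spread a mass $|I_i|/(1+\eta)$ over $R\cap X_i$ so that no element receives more than 1 in total. Thus $w(R)\ge\sum_i|I_i|a_i/(1+\eta)$, and Markov's inequality gives
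$$\sum_i|I_i|a_i\le(1+\eta)(h'+2u).$$

For $j\in I_i$ we have $m_j\ge|X_i|$ and $c_i\ge\eta j/2$. Since $q\lambda=h/\rho$,
$$\sigma_j\le a_i+\ln(1+h/c_i)\le a_i+\sqrt{2h/(\eta j)}.$$
Summing over $j$ proves the lemma. ∎

*Proof of Theorem 4.1.* If $\lambda$ is below an absolute constant, then $\mathrm{ALG}\le q=O(\tau)$, and (a) follows from Lemma 3.1(b). So assume that $\lambda$ is large, and let $N$ be the truncated graphic matroid.

Fix an integer $1\le z\le\tau$ and put $D_z=6h\tau/z$. For $\alpha=1+z/\tau$ we have $\alpha^{D_z}\ge2^{6h}\ge e^{4h}$. By Lemma 3.2, a fixed set $S$ of $\tau+z$ labels has $\delta(E_S)>D_z$ with probability at most $e^{-3h}$. Hence, with probability at least $1-1/q$, all such sets have $\delta(E_S)\le D_z$.

By Lemmas 4.2 and 3.4, with probability at least $1-1/q$, a $(\lambda/2)$-good step is available from every infeasible $S$ with $|S|\le140\tau$. Here we also use that some label always lowers $\delta$ by at least 1. The step taken by MVCA is then $(\lambda/2)$-good as well.

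Apply (1) after the first $\tau+z$ iterations. For some $u\le D_z$,
$$\min\{\mathrm{ALG},140\tau\}\le\tau+z+1+4s_N(u)/\lambda.\tag{2}$$
For $z=\tau$, Lemma 4.3 with $\eta=1$ gives $s_N(u)\le34h$, so $\mathrm{ALG}\le139\tau$. Lemma 3.1(b) now gives the first claim of (a). The expectation is bounded because the ratio never exceeds $q$.

For (b), take $z=\lceil q/\kappa\rceil$. If $z>\tau$, then $\mathrm{ALG}\le139z$. Otherwise, $m_j\ge j\kappa/2$ gives
$$s_N(u)\le\int_0^{D_z}\ln(1+2z\lambda/x)\,dx\le2z\lambda\big(1+\ln(1+3\tau^2/z^2)\big).$$
Inequality (2) and Lemma 3.1(a) finish the proof. ∎

The next statement covers random graphs of fixed density with a linear number of labels, the natural asymptotic model for the experiments in [Corrêa and Campêlo, 2025].

**Corollary 4.4.** *Let $G$ be simple with edge connectivity $\Omega(n)$, let $q=\Theta(n)$, and let $n\to\infty$. For every $k$, w.h.p. $\mathrm{ALG}\le\mathrm{OPT}+O(\log\log n)$. If $k\le\sqrt n$, then w.h.p. $\mathrm{OPT}=\Theta(\log n)$, so the ratio tends to 1.*

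*Proof.* In the process of Lemma 4.2, the expected time to span is at most $\sum_j1/m_j=O(\log n/n)$. Hence $\mu(p)\ge1/2$ for some $p=O(\log n/n)$. This gives $\tau=O(\log n)$, and Theorem 4.1(b) applies with $z=O(1)$.

Lemma 3.2 and Jensen's inequality give $\mathbb E[\delta(R_{2\rho})]\le h/\ln2=O(\log^2n)$. Counting isolated vertices, $n(1-2\rho)^n\le k+O(\log^2n)$. For $k\le\sqrt n$ this forces $\tau=\Omega(\log n)$. ∎

## 5. Approximation Algorithm

In this section the ratio is reduced to $2+\varepsilon$. The matroid is split into a weakly connected part and a strongly connected part, and labels are chosen to serve both at once.

Let $N$ be the matroid of the instance, and fix $\varepsilon\le1/20$ with $1/\varepsilon$ an integer. Suppose for now that $\tau$ is known, and put
$$\zeta=e^{-\varepsilon\lambda},\qquad f=\zeta/\rho,\qquad B=(1-2\varepsilon)\lambda,\qquad i_0=\lceil q\tau/(q-\tau)\rceil .$$

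By submodular minimization, find $Y\subseteq E$ minimizing $f\cdot\operatorname{rank}(Y)-|Y|$. Let $X=E\setminus Y$, $N_1=N/Y$, $N_2=N|Y$ and $r=\operatorname{rank}N_1$. Write $\delta_1,\delta_2,s_1$ for $\delta_{N_1},\delta_{N_2},s_{N_1}$. Comparing $Y$ with $E$, and with the subsets of $Y$, gives
$$|X|\le fr,\qquad m_j(N_2)\ge fj.\tag{3}$$

With independent copies $R^1,R^2,\dots$ of $R_{1/q}$, define
$$M(A,i)=\mathbb E\big[\zeta^{\delta_2(A\cup R^1\cup\dots\cup R^i)}\big],\qquad\Phi(S,i)=\ln M(E_S,i)-s_1(\delta_1(E_S)).$$
The function $M$ is nondecreasing in both arguments, and $\Phi\le0$. By Theorem 2.2, applied to contractions of $N_2$, both $\ln M$ and $\Phi$ can be estimated within additive error 1.

A label is *admissible* for $S$ if $\delta_1(E_S)=0$, or if adding it is a $B$-good step in $N_1$.

**Algorithm 1: Two-part greedy**

> **input:** a labeled graph, an integer $k$ and a value for $\tau$.
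>
> $S\leftarrow\emptyset$; $i\leftarrow i_0$;
>
> *Phase 1.* **while** $i>0$ **do**
>
> - **if** some admissible label raises the estimate of $\Phi(\cdot,i)$ by at least $B-2$, add it to $S$ (a *gain step*);
> - **else** add an admissible label $l$ maximizing the estimate of $M(E_{S\cup\{l\}},i-1)$, and set $i\leftarrow i-1$ (a *clock step*).
>
> *Phase 2.* **while** $\delta_1(E_S)>0$, add a label that minimizes $\delta_1$.
>
> *Phase 3.* **while** $\delta_2(E_S)>0$, add a label that minimizes $\delta_2$.

The final set $E_S$ spans both $N/Y$ and $N|Y$, so it spans $N$.

The complete algorithm tries every value $t<q$ in place of $\tau$. It abandons a run if no admissible label exists or Phase 1 exceeds $10t$ steps. It also tests $L$ and all label sets of size at most $\varepsilon^{-2}$, and returns the best feasible set found. Rounding the real parameters to polynomial precision is absorbed by the slack in the estimates below.

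**Theorem 5.1.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for the MLSkFP that, for uniformly random labels and $\tau=o(q)$, w.h.p. uses at most $(2+\varepsilon)\mathrm{OPT}$ labels. The same holds for spanning sets of any matroid given by an independence oracle.*

Let $e^{-h_1}$ be the probability that $R_\rho$ spans $N_1$. Note that $h_1\le h$. The first lemma divides $h$ between the two parts.

**Lemma 5.2.** *We have $s_1(r)\le(1+\varepsilon)h_1+o(h)$ and $\ln M(\emptyset,i_0)\ge-(h-h_1)-o(h)$.*

*Proof.* By (3), $e^{-h}\le\binom{|X|}{r}\rho^r\le(e\zeta)^r$. Hence $r\le h/(\varepsilon\lambda-1)=o(h)$, and Lemma 4.3 gives the first claim.

If $R$ spans $N$ and $\delta_2(R)=j$, then $R\cap X$ spans $N_1$ and has at least $r+j$ elements. To bound the probability of this for $R=R_\rho$, scan $X$ in a fixed order. Query an element only if it is not spanned in $N_1$ by the elements of $R$ already found.

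The scan finds $r$ elements with probability $e^{-h_1}$. Given its outcome, at least $j$ unqueried elements are present with probability at most $(\rho|X|)^j/j!\le\zeta^je^r$. Since $R\cap X$ and $R\cap Y$ are independent,
$$e^{-h}\le e^{-h_1+r}\,\mathbb E\big[\zeta^{\delta_2(R_\rho)}\big]\le e^{-h_1+r}M(\emptyset,i_0).$$
The last inequality uses $1-(1-1/q)^{i_0}\ge\rho$. ∎

**Lemma 5.3.** *Let $i\ge1$, $J\ge1$ and $R=R_{1/q}$. With probability at least $\zeta/(2J)$,*
$$M(A\cup R,i)\ge J\,M(A,i)\quad\text{or}\quad M(A\cup R,i-1)\ge M(A,i)/2.$$

*Proof.* Take $R=R^1$ and reveal it one element at a time. Let $Z$ be the conditional expectation of the variable defining $M(A,i)$, divided by $M(A,i)$. Stop this martingale when $Z\ge J$ or when $R$ is fully revealed.

One element changes $\delta_2$ by at most 1, so each step multiplies $Z$ by at most $1/\zeta$. The final value has mean 1 and is at most $J/\zeta$. It is therefore at least $1/2$ with probability at least $\zeta/(2J)$.

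The unrevealed part of $R^1$ is dominated by a fresh copy, so $Z\le M(A\cup R,i)/M(A,i)$ at all times. Thus a final value $Z\ge J$ gives the first alternative. A final value in $[1/2,J)$ gives the second. ∎

*Proof of Theorem 5.1.* Consider the run with the correct $\tau$. W.h.p. all estimates are accurate.

*Steps of Phases 1 and 2.* Given $A$, put $u=\delta_1(A)$ and $x=s_1(u)-s_1(u-g_B(u))\le B$. For $i\ge1$, let $\mathcal H(A,i)$ consist of the sets $A'\supseteq A$ that have $\delta_1(A')\le u-g_B(u)$ and satisfy one of the alternatives of Lemma 5.3, with $J=e^{B-x}$ and $A'$ in place of $A\cup R$. For $i=0$, keep only the first requirement.

The first requirement depends on $X$ and the second on $Y$. By Lemmas 4.2 and 5.3, the set $A\cup R_{1/q}$ meets them with probability at least
$$\frac{e^{-x}}2\cdot\frac{\zeta e^{x-B}}2=\frac{e^{-(1-\varepsilon)\lambda}}4\ge\lambda^2e^{-\lambda}.$$
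So Lemma 3.4 applies with $c=10$. Assume that its conclusion holds.

If $u>0$ and $g_B(u)=0$, any label that lowers $\delta_1$ is admissible and raises $\Phi$ by more than $B$. Otherwise the label supplied by Lemma 3.4 is admissible. In Phase 1, this label either raises $\Phi$ by at least $B$ or allows $i$ to decrease while $M$ loses at most a factor 2.

Put $B'=(1-3\varepsilon)\lambda$. Allowing for estimation errors:

- a gain step raises $\Phi$ by at least $B-4\ge B'$ and does not lower $M$;
- a clock step lowers each of $\Phi$ and $\ln M$ by at most 3;
- every step of Phases 1 and 2 taken with $\delta_1>0$ is $B$-good in $N_1$.

Let $a$ be the number of gain steps, and let $v$ be the value of $\delta_2$ at the end of Phase 1. At that moment $\ln M=-\varepsilon\lambda v$. Since $3i_0=o(h)$, Lemma 5.2 yields
$$aB'+\varepsilon\lambda v\le(1+\varepsilon)h+o(h),\qquad\varepsilon\lambda v\le h-h_1+o(h).\tag{4}$$

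*Steps of Phase 3.* By (3), the terms $\sigma_j$ of $N_2$ satisfy $\sigma_j\le\varepsilon\lambda+\ln(1+\lambda/\varepsilon)$ for $j\ge\varepsilon\tau$. Any $g=1/\varepsilon-3$ of these terms sum to at most $B$.

By Lemmas 4.2 and 3.4, w.h.p. each step lowers $\delta_2$ by at least $g$ as long as $\delta_2\ge\varepsilon\tau+g$. Later steps lower it by at least 1. The number of steps in Phase 3 is therefore at most
$$\varepsilon\lambda v/B'+\varepsilon\tau+1/\varepsilon.\tag{5}$$

The same estimates apply to initial segments of the run. They allow at most $4\tau$ steps in Phase 1, at most $4\tau$ in Phase 2, and at most $2\tau$ in the first part of Phase 3. By induction, the condition $|S|\le10\tau$ holds whenever Lemma 3.4 is used.

*Total.* If Phase 2 is empty, Phase 1 takes $i_0+a$ steps. Then (5) and the first inequality in (4) give
$$|S|\le i_0+\frac{(1+\varepsilon)h+o(h)}{B'}+\varepsilon\tau+\frac1\varepsilon.$$
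Otherwise, all steps of Phases 1 and 2 are $B$-good in $N_1$. Then (1), Lemma 5.2, (5) and the second inequality in (4) give
$$|S|\le1+\frac{2(1+\varepsilon)h_1+(h-h_1)+o(h)}{B'}+\varepsilon\tau+\frac1\varepsilon.$$

Both bounds are at most $(2+O(\varepsilon))\tau+1/\varepsilon+1$. If $\mathrm{OPT}\le\varepsilon^{-2}$, the enumeration finds an optimal solution. Otherwise Lemma 3.1(a) gives ratio $2+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

## 6. General Labeling Problems

For the existence of a solution with about $2\tau$ labels, no matroid structure is needed.

**Theorem 6.1.** *Let $\mathcal F$ be any increasing family as in Section 3, with uniformly random labels, and fix $\varepsilon>0$. If $\tau=o(q)$, then w.h.p.*
$$\tau-1\le\mathrm{OPT}\le(2+\varepsilon)\tau+2.$$

The proof builds a member of $\mathcal F$ from many sparse random pieces and packs the pieces into about $2\tau$ bins. A second-moment argument then realizes each bin by one label.

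Assume that $\varepsilon\le1/5$ and that $1/\varepsilon$ is an integer. In this section, put
$$w=\varepsilon^{-2},\qquad p=\frac1{(1+\varepsilon)^2wq},\qquad i_0=\Big\lceil\frac{\tau}{(q-\tau)p}\Big\rceil,$$
$$K=e^\lambda/\lambda^3,\qquad\beta=6\ln(6K),\qquad W=\beta K,\qquad J=W^\varepsilon/\beta .$$
For large $\lambda$ we have $1<J<K$ and $\beta\le6\lambda$.

Let $P(A,i)=\Pr[A\cup R^1\cup\dots\cup R^i\in\mathcal F]$, where the $R^j$ are now independent copies of $R_p$. Then $P(\emptyset,i_0)\ge\mu(\rho)\ge e^{-h}$.

**Lemma 6.2.** *Let $i\ge1$, $P(A,i)>0$ and $R=R_p$. There is $y\in[1/6,K]$ such that one of the following holds with probability at least $1/(\beta y)$:*

*(a) $y\le J$ and $P(A\cup R,i-1)\ge yP(A,i)$;*

*(b) $y\ge J$ and $P(A\cup R,i)\ge yP(A,i)$;*

*(c) $y\le J$ and $P(A\cup R\cup\{e\},i)\ge KP(A,i)$ for some $e\in E$.*

*Proof.* Reveal $R=R^1$ one element at a time. Let $Z$ be the conditional probability of the event defining $P(A,i)$, divided by $P(A,i)$. Let $Z^+$ be the largest value obtained by adding one element to $A$ in the numerator.

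Stop when $Z\ge J$, when $Z^+\ge K$, or when $R$ is fully revealed. Each new value of $Z$ is at most the preceding value of $Z^+$. So the final $Z$ is at most $K$, and it has mean 1.

Split the outcomes into three classes: class (b) if $Z\ge J$, class (c) if $Z<J$ and $Z^+\ge K$, and class (a) otherwise. Some class $\mathcal C$ has $\mathbb E[Z\mathbf 1_{\mathcal C}]\ge1/3$. Therefore
$$\int_{1/6}^K\Pr[\mathcal C,\ Z\ge y]\,dy\ge\frac16=\int_{1/6}^K\frac{dy}{\beta y},$$
and some $y$ has $\Pr[\mathcal C,\ Z\ge y]\ge1/(\beta y)$.

In classes (a) and (c), necessarily $y<J$. In class (b), replace $y$ by $\max\{y,J\}$. In class (a) the set $R$ is fully revealed, which gives the stated inequality. In the other two classes it follows by replacing the unrevealed part of $R^1$ by a fresh copy. ∎

*Proof of Theorem 6.1.* The lower bound is Lemma 3.1(a).

*A game.* For each state $(A,i)$ with $i\ge1$ and $P(A,i)>0$, fix a *move*, meaning a type and a value $y$ given by Lemma 6.2. Start at $(\emptyset,i_0)$. At each turn, announce the move and then read a fresh copy $R$ of $R_p$.

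If the announced event fails, the game is lost. Otherwise add $R$ to $A$. In type (a), also decrease $i$ by 1. In type (c), also add the first suitable element $e$, which is said to be *bought*. The game is won when $i=0$. Then $P(A,0)>0$, so $A\in\mathcal F$.

The *size* of a move is $\ln(\beta y)/\ln W\in[0,1]$. Moves of types (a) and (c) have size at most $\varepsilon$ and are called *small*. Moves of type (b) have size at least $\varepsilon$ and are called *large*.

Consider any sequence of announced moves, with $n_a,n_b,n_c$ moves of the three types and total size $\Sigma$. The last move succeeds with positive probability, so in bounding these quantities we may assume that all moves succeed. Since $P\le1$,
$$K^{n_c}\prod_{\text{types (a), (b)}}y\le e^h.$$
Also $n_a\le i_0=O(\tau)$, so $J^{n_b}K^{n_c}\le e^h6^{i_0}$. This gives $n_b=O(\tau)$ and $n_c\le(1+o(1))\tau$. Moreover,
$$\Sigma\le\frac{h-n_c\ln K+(n_a+n_b)\ln\beta}{\ln W}+\varepsilon n_c.$$
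For large $\lambda$, it follows that
$$\Sigma+n_c\le(1+2\varepsilon)\tau,\qquad\gamma:=(n_a+n_c)/w\le(1+3\varepsilon)\tau.\tag{6}$$

*Packing the moves.* When a move is announced, put it in the first bin that can take it. A bin takes total size at most 1 and at most $w$ small moves. It therefore holds at most $w+1/\varepsilon=(1+\varepsilon)w$ moves.

Let $b^*$ be the last bin opened by a small move, if there is one. Call a bin *crowded* if it precedes $b^*$ and holds $w$ small moves. Call the other bins, except $b^*$, *ordinary*. There are at most $\gamma$ crowded bins.

An ordinary bin and any other bin have combined size greater than $1-\varepsilon$. Indeed, if the ordinary bin precedes $b^*$, it rejected a small move because of its size. Otherwise, the later of the two bins was opened by a large move that did not fit in the earlier one.

Pair ordinary bins with crowded bins as long as possible, and then pair the remaining ordinary bins with each other. There are at most $\Sigma'=\Sigma/(1-\varepsilon)$ pairs. So there are at most $\Sigma'+\max\{\Sigma',\gamma\}+2$ bins. By (6), the number of bins plus the number of bought elements is at most
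$$T=\lfloor(2+8\varepsilon)\tau\rfloor+2 .$$

*Realizing bins by labels.* Give every label $(1+\varepsilon)w$ independent copies of $R_p$, called its *slots*. Take $T$ disjoint groups of $\nu=\lfloor q/T\rfloor$ labels. A tuple $\mathbf a$ with one label from each group defines a play of the game: a move placed in bin $b$ reads the next unused slot of the label $a_b$.

Let $\pi\ge1/(\beta y)$ denote the exact success probability of a move. Define $\Lambda_{\mathbf a}$ as the product of $1/\pi$ over the moves if this play is won, and as 0 otherwise. Each move reads a fresh slot and the number of moves is bounded, so $\mathbb E[\Lambda_{\mathbf a}]=1$. The moves of any one bin contribute a factor of at most $W$.

Suppose that $\mathbf a$ and $\mathbf a'$ agree exactly on a set $I$ of coordinates. Then $\Lambda_{\mathbf a'}\le W^{|I|}\Lambda'$, where $\Lambda'$ is the product of $\mathbf 1[\text{success}]/\pi$ over the moves that $\mathbf a'$ plays in bins outside $I$. Conditioned on all slots of $\mathbf a$, these moves still read fresh slots, so $\Lambda'$ has conditional mean 1. Hence $\mathbb E[\Lambda_{\mathbf a}\Lambda_{\mathbf a'}]\le W^{|I|}$.

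The average of $\Lambda_{\mathbf a}$ over all tuples thus has mean 1 and second moment at most $(1+W/\nu)^T$. Since $W/\nu=O(\lambda^{-2})$, the Cauchy–Schwarz inequality gives
$$\Pr[\text{some tuple wins}]\ge\exp(-O(\tau/\lambda^2)).\tag{7}$$

*Raising the probability.* Regard a relation $Q\subseteq E\times L$ as an assignment of label sets to elements, and define
$$\operatorname{cost}(Q)=\min_S\,\big(|S|+\delta(E_S)\big).$$
Adding a pair to $Q$ never raises the cost and lowers it by at most 1.

The slots define a relation whose pairs are present independently, with a common probability at most $1/((1+\varepsilon)q)$. If some tuple wins, this relation has cost at most $T$.

Apply Lemma 3.2 on $E\times L$ to the family $\{Q:\operatorname{cost}(Q)\le T\}$, with $\alpha=1+\varepsilon$. By (7) and Jensen's inequality, the independent labeling satisfies
$$\mathbb E[\max\{0,\operatorname{cost}-T\}]\le\frac{O(\tau/\lambda^2)}{\ln(1+\varepsilon)}=o(\tau).$$
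So its cost is at most $T+\varepsilon\tau$ w.h.p.

Lemma 3.3, with $\mathcal F_S=\{A:\delta(A)\le T+\varepsilon\tau-|S|\}$, transfers this bound to the uniform labeling. There the cost equals OPT, because each missing element can be obtained by taking its label. Hence $\mathrm{OPT}\le(2+9\varepsilon)\tau+2$ w.h.p., and rescaling $\varepsilon$ finishes the proof. ∎

### 6.1. Tightness

**Theorem 6.3.** *There are MLSkFP instances on complete graphs with $\tau=o(q)$ for which, w.h.p., $\mathrm{OPT}\to\infty$ and $\mathrm{OPT}\ge(2-o(1))\tau$.*

*Proof.* Take $G=K_n$, $r=\lfloor\ln n\rfloor$, $k=n-r$ and $q=rn^4$. The probability that some two edges share a label is $O(1/r)$. So $\mathrm{OPT}=r$ w.h.p.

Choose $r$ disjoint sets of $\lfloor n/r\rfloor$ vertices. Each spans $n^{2-o(1)}$ edges, and one edge from each set gives a feasible forest. Thus $\mu(1/q)\ge n^{-(2+o(1))r}$.

For $1\le t\le r$, we have $\binom qt\ge n^{4t}$, and so $\Gamma(t)\ge n^{4t-(2+o(1))r}$. It follows that $\tau\le(1/2+o(1))r$. ∎

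## 7. Conclusion

Uniformly random labels remove the logarithmic factor of MVCA on every graph and for every $k$. When $\tau=o(q)$, ratio $2+\varepsilon$ is attainable w.h.p. in polynomial time. In the same regime, the first moment determines the optimum of every increasing labeling problem up to an additive constant and a factor that is asymptotically 2.

Theorem 6.3 shows that comparison with $\tau$ cannot give a ratio below 2, but it is not a hardness result. Open questions include whether a smaller ratio is attainable in polynomial time, what the best constant for MVCA is, and whether these results extend to non-uniform label distributions.
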